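# Optimal Size-Independent Monomial Convexification of Polynomial Markov Random Fields Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine which numbers occur as optimal values of the program with which Wang, Schwing and Urtasun convexify a polynomial energy by adding convex monomials. We consider translation-invariant Markov random fields with rational coefficients and periodic boundary, and ask for one choice of added monomials that works at every size. The optimal values are exactly the left-computable numbers in $[0,\infty]$. All of them occur for quartic models of a one-dimensional signal with a fixed, very large clique size. In particular, a single model can have an uncomputable optimum, and no algorithm distinguishes optimum zero from infeasibility. We also show that convexity at all sizes is undecidable for two classes of pairwise models: quartic chains with a fixed number of variables per site, and scalar four-neighbor grids of unrestricted degree.

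## 1 Introduction

Markov random fields (MRFs) for signals and images usually repeat one potential at every location. Wang, Schwing and Urtasun [1] perform inference in polynomial MRFs with the concave-convex procedure (CCCP) [2], which needs the energy as a sum of a convex and a concave part. Their program [1, Eq. (3)] seeks the cheapest combination of convex monomials whose addition makes the energy convex. They relax it using sums of squares (SOS), and name tighter decompositions as future work. For a repeated potential, one would like to solve this program once and reuse the answer at every size.

The known obstacles are NP-hardness results. Deciding convexity of a quartic is NP-hard [3], and so is finding a decomposition of least mean curvature [4]. This does not rule out an expensive one-time computation. Symmetry can even help: convexity of symmetric polynomials of fixed degree can be tested in time polynomial in the number of variables [5].

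Undecidability is known for other questions about all sizes at once. These include nonnegativity of cyclic tensor-product polynomials [6], trace polynomials [7] and symmetric functions [8], none of which are sums of finite-range potentials. Closest to our setting, Wang and Navascués [9] show that the exact minimum energy per site of a discrete translation-invariant grid model is undecidable. That quantity can still be approximated to any accuracy, and it is tractable in one dimension.

In this paper we show that the size-independent optimum of the program of [1] cannot be approximated at all, already for quartic models in one dimension. Every left-computable number in $[0,\infty]$ is such an optimum, and no other number is. The form of this statement follows Hochman and Meyerovitch's characterization of entropies of tilings [10]. The proof makes the direction in which the Hessian is evaluated carry a computation, while the point of evaluation selects its steps.

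We then show that two variants remain computable: the SOS relaxation, and the least mean curvature over general concave parts, up to additive error. Finally, we prove undecidability of convexity for pairwise chains and grids. Quartic and pairwise models are the two classes that [1, Sec. 2.4] singles out as well behaved.

## 2 Translation-Invariant Models and Convex Monomials

In this section we first define the program. We then encode Diophantine equations in biquadratic forms, turn these forms into Hessians, and construct a model with a prescribed optimum.

### 2.1 Graphical Models with Shared Polynomial Potentials

Each site of $\mathbb Z^D$ carries $k$ real variables, called *channels*. Unless stated otherwise, $D=1$.

**Definition 1.** *A template $\phi$ is a polynomial in the variables of finitely many sites. Its energy $\phi_n$ is the sum of its $n^D$ translates on the torus $(\mathbb Z/n\mathbb Z)^D$. The template is convex at all sizes if every $\phi_n$ is convex.*

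Restricting $\phi_{jn}$ to $n$-periodic configurations gives $j^D\phi_n$. Hence convexity at one size implies convexity at all its divisors.

The non-affine convex monomials are the even powers of single variables. Averaging over translations shows that site-dependent coefficients bring no gain. For a one-channel template of even degree $d$, the size-independent program of [1] therefore reads

$$\operatorname{opt}(\phi)=\min_{c_j\ge0}\ \sum_{j=1}^{d/2}c_j\quad\text{s.t.}\quad \phi+\sum_{j=1}^{d/2}c_jw_0^{2j}\ \text{ is convex at all sizes}, \tag{1}$$

where $w_0$ is the variable at the origin. We put $\operatorname{opt}(\phi)=\infty$ if the program is infeasible, as it is for $\phi=-w_0^2w_1^2$. We use unit weights and allow singular Hessians. In our construction, other positive weights only rescale the optimum, and requiring positive definite Hessians leaves the infimum unchanged.

**Definition 2.** *A number $c\in[0,\infty]$ is left-computable if some algorithm enumerates the rationals below $c$.*

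For example, the sum of $4^{-i}$ over the indices $i$ of halting Turing machines is left-computable but not computable.

We use two classical results. First, the first-order theory of the real field has effective quantifier elimination [11]. Second, there is an integer polynomial $U(e,\nu_1,\dots,\nu_m)$ with the following property [12]: from an algorithm enumerating a set $R\subseteq\mathbb N^2$, one can compute $e\in\mathbb N$ such that

$$R=\{(\nu_1,\nu_2):\ \nu\in\mathbb N^m,\ U(e,\nu)=0\}. \tag{2}$$

Throughout, $Hf(x;\dot x)=\frac12\dot x^T\nabla^2f(x)\dot x$ denotes the coefficient of $s^2$ in $f(x+s\dot x)$. Vector norms are Euclidean.

### 2.2 Counting with Biquadratic Forms

Let $p$ be an integer polynomial of degree at most $\ell$ in $m$ variables. For $\nu\in\mathbb N^m$, let $v(\nu)\in\mathbb Z^N$ list the values of all monomials of degree at most $\ell$, and put

$$K=\{\kappa v(\nu):\ \kappa\in\mathbb R,\ \nu\in\mathbb N^m\}.$$

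For $u\in\mathbb R^N$, let $\alpha(u)$ be the coordinate of the constant monomial. Let $\pi$ be the linear form with the coefficients of $p$, so that $\pi(v(\nu))=p(\nu)$.

By the binomial theorem, incrementing $\nu_j$ acts on $v(\nu)$ by an integer matrix. Let $A_j$ be a positive rational multiple of this matrix with operator norm at most $1/2$. Then $A_jK\subseteq K$. Encoding computation in matrix products is classical (see, *e.g.*, [13]). We need a version that tolerates errors.

Site $t$ carries *registers* $y_t=(y_{t,0},\dots,y_{t,m+1})$. The block $y_{t,0}$ is a scalar and the other blocks lie in $\mathbb R^N$. The last block $u_t=y_{t,m+1}$ is the *output*, and we write $\alpha_t=\alpha(u_t)$. The site also carries scalar *selectors* $x_t$, namely $\xi_t$ and $\sigma_{t,ij}$ for $0\le i<j\le m+1$. Define

$$I(y_t)=\sum_{j=1}^{m+1}y_{t,j},\qquad O(y_t)=y_{t,0}\,v(0)+\sum_{j=1}^mA_jy_{t,j},$$

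$$q=|\xi_1I(y_1)-\xi_0O(y_0)|^2+2\sum_{i<j}\Big(\sigma_{0,ij}^2|y_{0,i}|^2+(\xi_0-\sigma_{0,ij})^2|y_{0,j}|^2\Big).$$

The template $q$ is *biquadratic*: it is a quadratic form in the selectors and a quadratic form in the registers. Its second term asks for only one active block per site. That block starts a computation, increments a counter, or outputs the result.

**Lemma 1.** *(a) For all $n,x,y$,*
$$\sum_t\xi_t^2\operatorname{dist}(u_t,K)^2\le(16m+20)\,q_n(x,y).$$
*(b) For each $u\in K$ there are $n,x,y$ with $\xi\equiv1$, $q_n(x,y)=0$, $u_0=u$, and $u_t=0$ for $t\neq0$.*

*Proof.* (a) Put $Y_t=\xi_ty_t$. Obtain $Y_t^*$ from $Y_t$ by keeping one block of largest norm and zeroing the other $m+1$. Let $s_t$ be the sum of the norms of the zeroed blocks, and put
$$r_t=|I(Y_{t+1})-O(Y_t)|,\qquad \delta_t=\operatorname{dist}(I(Y_t),K).$$
Since $2\sigma^2+2(\xi-\sigma)^2\ge\xi^2$, the pair $(i,j)$ contributes at least $\min(|Y_{t,i}|,|Y_{t,j}|)^2$ at site $t$. Using the pairs that contain the kept block, we get
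$$q_n\ge|r|^2+|s|^2/(m+1).$$

Replacing $Y_t$ by $Y_t^*$ changes each of $I$ and $O$ by at most $s_t$. Moreover,
$$\operatorname{dist}(O(Y_t^*),K)\le\tfrac12\operatorname{dist}(I(Y_t^*),K).$$
Indeed, the left side vanishes if the kept block is the first or the last, and otherwise we use $A_jK\subseteq K$. Therefore $\delta_{t+1}\le\frac12(\delta_t+s_t)+s_t+r_t$. Taking norms around the cycle gives $|\delta|\le3|s|+2|r|$.

If the output block is kept, then $\operatorname{dist}(\xi_tu_t,K)\le\delta_t+s_t$. If it is zeroed, the same bound holds because $0\in K$. As $K$ is closed under scalar multiplication, the left side of (a) is at most $(4|s|+2|r|)^2$. By Cauchy–Schwarz, this is at most $(16(m+1)+4)q_n$.

(b) Write $u=\kappa A_{j_L}\cdots A_{j_1}v(0)$ and let $n=L+2$. On consecutive sites, activate only the blocks $0,j_1,\dots,j_L,m+1$, with values $\kappa,\ \kappa v(0),\ \kappa A_{j_1}v(0),\dots,u$. With $\xi\equiv1$, the first term of $q$ vanishes at every site. Suitable $\sigma_{t,ij}\in\{0,1\}$ make the second term vanish. Finally, translate the last site to the origin. $\square$

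Next we test whether the output encodes a zero of $p$. Call $u$ *accepted* if $|u-\kappa v(\nu)|\le|\kappa|$ for some $\kappa\ne0$ and some $\nu\in\mathbb N^m$ with $p(\nu)=0$. Let $\|p\|_1$ be the sum of the absolute values of the coefficients of $p$, and define

$$\eta=\frac1{4(1+\|p\|_1)},\qquad b=\eta^{-2}\big((16m+20)\,q+\xi_0^2\pi(u_0)^2\big).$$

**Lemma 2.** *For all $n,x,y$,*
$$b_n(x,y)\ge\sum_{t:\ u_t\text{ not accepted}}\xi_t^2\alpha_t^2.$$
*If $p(\nu)=0$, then $b_n$ vanishes on the configuration of Lemma 1(b) for $u=\kappa v(\nu)$.*

*Proof.* The second claim is immediate. For the first, by Lemma 1(a) it suffices to show that $u$ is accepted whenever $\operatorname{dist}(u,K)^2+\pi(u)^2<\eta^2\alpha(u)^2$.

In that case, choose $\kappa,\nu$ with $|u-\kappa v(\nu)|<\eta|\alpha(u)|$. The constant coordinate gives $|\kappa|>\frac34|\alpha(u)|$, so $|u-\kappa v(\nu)|<|\kappa|$. Furthermore,
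$$|\kappa p(\nu)|\le|\pi(u)|+\|p\|_1|u-\kappa v(\nu)|\le\tfrac14|\alpha(u)|<|\kappa|.$$
The integer $p(\nu)$ is thus zero. $\square$

### 2.3 From Biquadratic Forms to Hessians

The next lemma is a local version of the reduction of Ahmadi, Olshevsky, Parrilo and Tsitsiklis [3]. Let $\beta$ be a biquadratic template on sites $0$ and $1$. Let $X$ and $Y$ collect the selectors and the registers of these two sites, and put
$$\hat\beta=\beta+\|\beta\|_1\big(|X|^4+|Y|^4\big).$$

**Lemma 3.** *We have $H\hat\beta_n(x,y;\dot x,\dot y)\ge\beta_n(x,\dot y)+\beta_n(\dot x,y)$, with equality when $y=0$ and $\dot x=0$.*

*Proof.* Besides its share of $\beta(X,\dot Y)+\beta(\dot X,Y)$, a monomial $X_iX_jY_gY_l$ contributes
$$(X_i\dot X_j+\dot X_iX_j)(Y_g\dot Y_l+\dot Y_gY_l)$$
to $H\beta$. This has absolute value at most $4|X||\dot X||Y||\dot Y|$. On the other hand, $H|X|^4=2|X|^2|\dot X|^2+4(X\cdot\dot X)^2$, so
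$$H\big(|X|^4+|Y|^4\big)\ge4|X||\dot X||Y||\dot Y|.$$
All these additional terms vanish when $Y=0$ and $\dot X=0$. Summing over translates concludes the proof. $\square$

### 2.4 Constructing a Model with a Prescribed Optimum

Let $c\in[0,\infty]$ be left-computable and put $\Omega=c+1$. The set
$$R=\{(\nu_1,\nu_2)\in\mathbb N^2:\ \nu_2\ge2,\ (\nu_1+1)^2+4<\Omega(\nu_2-1)^2\}$$
is enumerable, and the supremum of $\nu_1^2/\nu_2^2$ over $R$ is $\Omega$. Take $p=U(e,\cdot)$ as in Eq. (2).

Let $a_1(u)$ and $a_2(u)$ be the coordinates of the monomials $\nu_1$ and $\nu_2$. We add one more selector $\omega_t$, which reads off their ratio, and define
$$\beta=b+\omega_0^2\alpha_0^2+\big(\omega_0a_1(u_0)-\xi_0a_2(u_0)\big)^2 .$$

**Lemma 4.** *(a) If $\Omega<\infty$, then $\sum_t\xi_t^2\alpha_t^2\le\Omega\,\beta_n(x,y)$ for all $n,x,y$.*

*(b) Let $(\nu_1,\nu_2)\in R$ with $\nu_1\ge1$, and put $\rho=\nu_1^2/\nu_2^2$. There are $n,x,y$ with $\xi\equiv1$ and $\alpha_0=\beta_n(x,y)=\rho$.*

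*Proof.* (a) Since $\Omega\ge1$, Lemma 2 covers the sites whose output is not accepted. At any other site there are $\kappa\neq0$ and $(\nu_1,\nu_2)\in R$ with
$$|\alpha|\le2|\kappa|,\qquad|a_1|\le(\nu_1+1)|\kappa|,\qquad|a_2|\ge(\nu_2-1)|\kappa|.$$
Put $g=\omega a_1-\xi a_2$. Solving for $\xi$ gives
$$|\xi\alpha|\le\frac{(\nu_1+1)|\omega\alpha|+2|g|}{\nu_2-1}.$$
By Cauchy–Schwarz and the definition of $R$, we obtain $\xi^2\alpha^2\le\Omega(\omega^2\alpha^2+g^2)$.

(b) Extend $(\nu_1,\nu_2)$ to a zero $\nu$ of $p$. Apply Lemma 1(b) to $u=\rho v(\nu)$, and set $\omega\equiv\nu_2/\nu_1$. The only nonzero term of $\beta_n$ is $\omega_0^2\alpha_0^2=\rho$. $\square$

We now make a quadratic monomial pay for the constant $\Omega$. Add a last channel $z$, which is neither a selector nor a register, and define
$$\psi=\hat\beta-2\xi_0\alpha_0z_0+\Big(\tfrac16z_0^4+z_0^2\alpha_0^2+\tfrac16\alpha_0^4\Big).$$
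The quartic in parentheses is an entry of the convex basis in the supplement of [1]. With $\zeta_t=z_t\dot\alpha_t+\alpha_t\dot z_t$, direct expansion gives

$$H\psi_n=H\hat\beta_n+\sum_t\Big(-2\xi_t\dot\alpha_t\dot z_t-2\dot\xi_t\zeta_t+\zeta_t^2+(z_t\dot z_t+\alpha_t\dot\alpha_t)^2\Big). \tag{3}$$

If $\Omega<\infty$, Lemmas 3 and 4(a) give $H\hat\beta_n\ge\Omega^{-1}\sum_t\xi_t^2\dot\alpha_t^2$. Completing two squares yields

$$H\psi_n\ge-\Omega|\dot z|^2-|\dot\xi|^2. \tag{4}$$

It remains to merge the channels into one. Number them $1,\dots,k$ with $z$ last, and put $d_j=4^j$ and $P=4^{k+1}$. These offsets have a Sidon-type property:

(S) A sum of at most three offsets, taken modulo $P$, determines the multiset of its summands.

Let $\chi$ be the one-channel template obtained from $\psi$ by substituting $w_{tP+d_j}$ for channel $j$ of site $t$. Then

$$\chi_{nP}(w)=\sum_{\theta=0}^{P-1}\psi_n(w^\theta),\qquad w^\theta_{t,j}=w_{\theta+tP+d_j}. \tag{5}$$

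We call the summands *phases*. Each variable plays the role of every channel exactly once, so the two losses in Eq. (4) can add up. The next lemma shows that they do so exactly.

**Lemma 5.** *The infimum of $H\chi_n(w;\dot w)/|\dot w|^2$ over all $n$, $w$ and $\dot w\ne0$ is $-(\Omega+1)$. It is unchanged if $w$ and $\dot w$ are required to have disjoint supports.*

*Proof.* For finite $\Omega$, Eqs. (4) and (5) give the lower bound at the sizes $nP$, and hence at all sizes.

For the upper bound, take $\rho,n,x,y$ from Lemma 4(b), let $T>0$, and put $\theta^*=d_z-d_\xi$. By (S), the only variables shared by phases $0$ and $\theta^*$ are channel $z$ of the former and channel $\xi$ of the latter. We can therefore define $w$ and $\dot w$ as follows, with all other entries zero:

- In phase $0$, the point has selectors $Tx$. The direction has registers $y/T$ and $\dot z_0=1$.
- In phase $\theta^*$, the point has $z_0=T$. The direction has $\dot\alpha_0=1/T$ and $\dot\xi_0=1$, which is the shared entry.

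The supports are disjoint, and $|\dot w|^2\to1$ as $T\to\infty$. By Eq. (3) and the equality case of Lemma 3, phase $0$ contributes $\rho-2\rho=-\rho$, and phase $\theta^*$ contributes $-2+1=-1$.

We claim that no other phase contributes. All monomials of $\psi$ have degree at least three. A contributing phase $\theta$ must thus read a nonzero entry of $w$ in some channel $i$, and a nonzero entry of $\dot w$ in some channel $j$. Modulo $P$, this means
$$\theta+d_i\in\{d_g,\ \theta^*+d_z\},\qquad\theta+d_j\in\{d_l,\ \theta^*+d_\alpha\},$$
where $g$ is a selector channel and $l$ is not. We eliminate $\theta$ and apply (S) in each case.

| $\theta+d_i$ | $\theta+d_j$ | Resulting identity | Consequence |
|---|---|---|---|
| $d_g$ | $d_l$ | $d_g+d_j=d_l+d_i$ | $i=g$, so $\theta=0$ |
| $\theta^*+d_z$ | $\theta^*+d_\alpha$ | $d_z+d_j=d_\alpha+d_i$ | $i=z$, so $\theta=\theta^*$ |
| $\theta^*+d_z$ | $d_l$ | $2d_z+d_j=d_l+d_i+d_\xi$ | $i=z$, so $\theta=\theta^*$ |
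| $d_g$ | $\theta^*+d_\alpha$ | $d_g+d_\xi+d_j=d_z+d_\alpha+d_i$ | impossible |

In the last row, the left side contains at least two selectors and the right side at most one. This proves the claim.

Hence $H\chi_{nP}(w;\dot w)=-(\rho+1)$. Let $T\to\infty$ and then $\rho\to\Omega$. $\square$

**Theorem 1.** *The values of $\operatorname{opt}(\phi)$ on one-channel templates with rational coefficients are exactly the left-computable numbers in $[0,\infty]$. Moreover, there is a constant $W$ such that, from an algorithm enumerating the rationals below $c\in[0,\infty]$, one can compute a rational quartic template $\phi(w_0,\dots,w_W)$ with $\operatorname{opt}(\phi)=c$.*

*Proof.* Take $\phi=\chi+2w_0^2$. We can use $W=2P$, which depends only on $U$. The monomials $w_t^{2j}$ with $j\ge2$ are convex, and they contribute nothing to $H$ when $w$ and $\dot w$ have disjoint supports. By Lemma 5, the constraint in Eq. (1) therefore holds exactly when $c_1+2\ge\Omega+1$, that is, when $c_1\ge c$.

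Conversely, let $\phi$ be any rational template. Let $F_n$ be the closed set of coefficient vectors that are feasible at size $n$, and let $\operatorname{opt}_n$ be the optimum over $F_n$. The sets $F_{n!}$ decrease to the feasible set of Eq. (1), and the objective has compact sublevel sets. Hence $\operatorname{opt}(\phi)=\sup_n\operatorname{opt}_n$. Whether a rational lies below $\operatorname{opt}_n$ is decidable [11], so $\operatorname{opt}(\phi)$ is left-computable. $\square$

The proof also shows that adding monomials of higher degree does not help. The following corollary concerns any algorithm that enumerates true statements "$\operatorname{opt}(\phi)\le r$" with $r$ rational. We call such an algorithm a *certification method*. Every effective hierarchy of convexity certificates gives one.

**Corollary 1.** *The following hold for rational quartic templates $\phi(w_0,\dots,w_W)$.*

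*(a) No algorithm distinguishes $\operatorname{opt}(\phi)=0$ from $\operatorname{opt}(\phi)=\infty$.*

*(b) There is one template with finite optimum such that, for every certification method, the infimum of the certified bounds is strictly above the optimum.*

*(c) Every certification method fails to certify any bound for some template that is convex at all sizes.*

*Proof.* Given a Turing machine, let $c=\infty$ if it halts and $c=0$ otherwise. Simulating the machine enumerates the rationals below $c$, so Theorem 1 gives (a). It also gives (c), since the non-halting machines cannot be enumerated. For (b), take a finite, left-computable, uncomputable $c$. Certified bounds with infimum $c$ would make $c$ computable. $\square$

### 2.5 Extensions

We now show that two modifications of the program restore computability. Both statements hold for any $D$ and $k$.

**The SOS relaxation:** A polynomial is SOS-convex if its Hessian equals $M^TM$ for a polynomial matrix $M$.

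**Proposition 1.** *Among the templates of bounded degree on a fixed finite set of sites, those with all $\phi_n$ SOS-convex form a semialgebraic set with a computable description over $\mathbb Q$.*

*Proof.* Let $r$ be the diameter of the set of sites, and suppose $\nabla^2\phi_n=M^TM$. The squares of the entries of column $i$ of $M$ sum to $\partial_i^2\phi_n$. These entries therefore have bounded degree and involve only variables within distance $r$ of $i$. Let $\mu_i$ list the corresponding monomials. Then $\partial_i\partial_j\phi_n=\mu_i^TG_{ij}\mu_j$ for a block matrix $G\succeq0$, which we make translation-invariant by averaging.

If $i$ and $j$ are more than $2r$ apart, then $\mu_i$ and $\mu_j$ share no variable and $\partial_i\partial_j\phi_n=0$. This forces $G_{ij}=0$. For large $n$, the matrix $G$ is thus described by a fixed finite list of numbers, subject to linear equations independent of $n$. By the Fourier transform, $G\succeq0$ means that an associated trigonometric matrix polynomial is positive semidefinite at the frequencies $2\pi\mathbb Z^D/n$.

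The lists are bounded, because each $G_{ii}$ is a positive semidefinite Gram matrix of a fixed polynomial. A subsequential limit as $n\to\infty$ solves the equations and is positive semidefinite at every frequency. Conversely, such a solution certifies all large $n$, and then all $n$ by restriction. Its existence is a first-order condition, so [11] applies. $\square$

The SOS version of Eq. (1) therefore has a computable value, which is algebraic or infinite.

**General concave parts:** Let $\phi$ have even degree $d$. A *decomposition* of $\phi$ is a template $h$ of degree at most $d$, on any finite set of sites, such that $h$ and $\phi+h$ are convex at all sizes. Its mean curvature $\tau(h)$ is the expected Laplacian of $h$ at independent standard Gaussians. This is a Gaussian version of the objective of Ahmadi and Hall [4]. Let $\tau^*(\phi)$ be its infimum over all decompositions.

**Proposition 2.** *Given rational $\phi$ and $\epsilon>0$, one can compute a decomposition with algebraic coefficients and $\tau(h)\le\tau^*(\phi)+\epsilon$. However, no algorithm always returns a decomposition with $\tau(h)$ within a finite factor of $\tau^*(\phi)$.*

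*Proof.* We use block averaging, as in [9]. Let $B$ be a box of side $L$. Let $\phi_B$ be the sum of the translates of $\phi$ that meet $B$, averaged over Gaussian values of the variables outside $B$. Define
$$\tau_L=\inf\{\tau(G)/|B|:\ G\text{ and }\phi_B+G\text{ are convex polynomials of degree at most }d\text{ on }B\}.$$
If $h$ is a decomposition, then $G=h_B$ is feasible, because averaging preserves convexity. Since $\tau(h_B)=|B|\tau(h)$, we get $\tau_L\le\tau^*$.

Only $O(L^{D-1})$ translates cross the boundary of $B$. Hence $\phi$ has the same energies as $\phi_B/|B|+\varepsilon$, for a template $\varepsilon$ of degree at most $d$ with $\|\varepsilon\|_1=O(1/L)$.

Every monomial of degree at most $d$ is a difference of convex polynomials of degree at most $d$ [1, 4]. Up to renaming variables, there are finitely many such monomials. We thus obtain a convex polynomial $h'$ with $\varepsilon+h'$ convex and $\tau(h')\le C/L$, where $C$ is computable from $\phi$. For any feasible $G$, the template $G/|B|+h'$ is a decomposition. It suffices to take $L\ge2C/\epsilon$ and, by [11], a feasible $G$ with $\tau(G)/|B|\le\tau_L+\epsilon/2$.

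For the second claim, a decomposition with $\tau(h)=0$ has affine energies $h_n$, so $\phi$ is then convex at all sizes. Conversely, if $\phi$ is convex at all sizes, then $\tau^*=0$, and a finite-factor algorithm must return $\tau(h)=0$. Such an algorithm would contradict Corollary 1(a). $\square$

## 3 Pairwise Models

A template is *pairwise* if each monomial involves at most two scalar variables. We treat chains first and then image grids.

### 3.1 Quartic Chains

**Theorem 2.** *There is a constant $k$ for which convexity at all sizes is undecidable for rational pairwise quartic templates on two adjacent sites with $k$ channels. Among real templates of this shape, those that are convex at all sizes do not form a semialgebraic set.*

*Proof.* Given $p$, put $\beta=b-\xi_0^2\alpha_0^2$. Let $\phi$ be $\hat\beta$ with $\xi\equiv1$ substituted. Inspection of $q$, $b$ and $\hat\beta$ shows that $\phi$ is pairwise.

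If $p$ has no zero in $\mathbb N^m$, then no vector is accepted, and $\beta_n\ge0$ by Lemma 2. By Lemma 3, $\hat\beta_n$ is convex, and so is its restriction $\phi_n$.

If $p(\nu)=0$, take $n,x,y$ from Lemma 1(b) with $u=v(\nu)$. Then
$$H\hat\beta_n(x,0;0,y)=\beta_n(x,y)=-1.$$
This point and direction respect $\xi\equiv1$, so $\phi_n$ is not convex. Undecidability follows by taking $p=U(e,\cdot)$, since emptiness of an enumerable set is undecidable.

Now take $p=2\nu_1-\lambda$. The coefficients of $\phi$ are semialgebraic functions of $\lambda\in\mathbb R$. For $\lambda\in\mathbb N$, the template is convex at all sizes exactly when $\lambda$ is odd. No semialgebraic subset of $\mathbb R$ alternates infinitely often. $\square$

In particular, no finite semidefinite program describes these templates, even with auxiliary variables.

Theorem 2 also bears on inference. Suppose that observations enter as arbitrary linear unary terms. For any decomposition, a point solves its own CCCP subproblem exactly when it is stationary. If $\phi_n$ is convex, every such point is a global minimizer. Otherwise, a suitable observation makes a point of negative curvature stationary. It is therefore undecidable whether all fixed points of CCCP are MAP estimates for all sizes and observations.

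### 3.2 Image Grids

For one variable per pixel, we first prescribe the Hessian of an edge potential at finitely many points.

**Lemma 6.** *Let $S\subset\mathbb Q^2$ be finite and nonempty, with a rational quadratic form $Q_s$ for each $s\in S$. One can compute a rational bivariate polynomial $f$ such that $Hf(s;\cdot)=Q_s$ for $s\in S$, and $Hf(x;\cdot)\ge Q_s$ whenever $s$ is a point of $S$ nearest to $x$.*

*Proof.* By Hermite interpolation, choose $f_0$ that agrees with $Q_s(x-s)$ to third order at each $s$. Then $Hf_0(x;\cdot)-Q_s=O(|x-s|^2)$. Put
$$F=(1+|x|^2)^J\prod_{s\in S}|x-s|^4,$$
with $J$ chosen so that $\deg F>\deg f_0$. The Hessian of $F$ vanishes on $S$. Its least eigenvalue is at least a positive multiple of $|x-s|^2$ near each $s$, and of $|x|^{\deg F-2}$ near infinity. For large $C_1$, the polynomial $f_0+C_1F$ thus satisfies the requirements outside a compact set disjoint from $S$.

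Next, take $|S|+2$ pairwise independent rational linear forms $\lambda_j$. Put $G=\sum_jG_j(\lambda_j(x))$, where
$$G_j''(t)=\prod_{s\in S}(t-\lambda_j(s))^2.$$
Then $G$ is convex and its Hessian vanishes on $S$. For $x\notin S$, each $s$ satisfies $\lambda_j(x-s)=0$ for at most one $j$. At least two of the numbers $G_j''(\lambda_j(x))$ are thus positive, so $\nabla^2G(x)\succ0$.

Hence $f=f_0+C_1F+C_2G$ works for large $C_2$. Suitable integers $C_1,C_2$ can be found by search, using [11]. $\square$

A Wang tile is a unit square with colored sides, and adjacent tiles must agree on their common side. It is undecidable whether a given finite set of Wang tiles can tile some rectangle so that the whole boundary is white [14].

**Theorem 3.** *On $\mathbb Z^2$ with one channel, convexity at all sizes is undecidable for templates*
$$\phi=f(x_{-1,0},x_{0,0})+g(x_{0,-1},x_{0,0}),$$
*where $f$ and $g$ are rational bivariate polynomials of unrestricted degree.*

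*Proof.* A *label* is a tile with some of its white sides marked. It is a *corner* if its top and right sides are marked. Two adjacent labels *match* if their touching sides are unmarked and equally colored, and their marks agree on the sides perpendicular to the touching ones.

Consider a labeling of the torus and a real vector $y$. To the edge entering a site $v$ from its left or lower neighbor $u$, assign

- $0$, if that side of $v$ is marked;
- $(y_v-y_u/2)^2$, if the labels match;
- $y_v^2$, otherwise.

Let $r_v\ge0$ be such that $r_v^2$ is the sum over the two edges entering $v$. Put
$$Q(y)=\sum_vr_v^2-\frac1{16}\sum_{v\text{ corner}}y_v^2 .$$
Attach each negative term to the horizontal edge entering its site. Each edge then carries a quadratic form determined by its orientation and its two labels.

Number the labels by integers and apply Lemma 6 to each orientation, with $S$ the set of all pairs of labels. This gives $f$ and $g$. At any point $x$ we have $H\phi_n(x;y)\ge Q(y)$ for the labeling obtained by rounding each entry of $x$ to a nearest label. Equality holds when $x$ is itself a labeling. It therefore suffices to show that some $Q$ takes a negative value exactly when a white-bordered rectangle can be tiled.

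Suppose such a tiling exists. Mark its boundary and repeat it to cover a torus. Put $y=2^{-i-j}$ at position $(i,j)$ of each copy. Then $r=0$ and corners are present, so $Q(y)<0$.

Suppose no such tiling exists, and lift any labeling and vector periodically to the plane. A *backward path* steps left or down, and never leaves a site through one of that site's marked sides. We claim that each corner $v$ starts a backward path that is infinite or crosses a non-matching edge.

Assume otherwise. Walking left from $v$ gives a finite matching row that ends at its first left-marked site. All its labels are top-marked, and they agree on the bottom mark. If the bottom is unmarked, the row below matches this row and inherits its left and right marks. Its internal edges then lie on backward paths, so they match too. Repeating this step, we reach a bottom-marked row, since the downward path from $v$ is finite. These rows tile a white-bordered rectangle, a contradiction.

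Follow the path of the claim up to its first non-matching edge, if any. A matching step from $a$ to $a'$ gives $|y_a|\le r_a+|y_{a'}|/2$, and a non-matching step gives $|y_a|\le r_a$. As $y$ is bounded, every corner satisfies
$$|y_v|\le\sum_{i,j\ge0}2^{-i-j}\,r_{v-(i,j)}.$$
The weights sum to $4$. By the triangle inequality on the torus, $\sum_{v\text{ corner}}y_v^2\le16\sum_vr_v^2$, and so $Q(y)\ge0$. $\square$

## 4 Conclusions

We studied the monomial convexification program of [1] for translation-invariant models, with one solution required at all sizes. Its optimal values are exactly the left-computable numbers in $[0,\infty]$, already for quartic models of a one-dimensional signal. No effective hierarchy of certificates therefore converges to this optimum on all models. The SOS value remains computable, and the least mean curvature over general concave parts can be approximated additively.

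These are worst-case results. The clique size in Theorem 1 and the number of channels in Theorem 2 come from a universal Diophantine polynomial and are very large. Each fixed size remains decidable, and we make no hardness claim for the particular energies used in [1]. We do not know whether convexity at all sizes is decidable for scalar nearest-neighbor chains $\sum_tf(x_t,x_{t+1})$.
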